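# Confidence intervals for the covariance of multi-dimensional Lévy processes that are optimal at every process

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-dimensional Lévy process is observed at equidistant times, and a bound on the activity of its jumps, or only of its co-jumps, is given. We construct a confidence interval for the covariance which keeps its level over the whole class. At every non-degenerate process inside the class, it is as short as the best honest interval designed for that process, up to constant factors in the length and in the sampling frequency. The result is non-asymptotic, loses no logarithm, and covers high and low frequency. The level is also kept under stochastic volatility. We compute the optimal length in several models. It can be polynomially smaller than the minimax rate, and it is not determined by the co-jump activity index.

## 1. Introduction

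Lévy processes in several dimensions describe prices which move together in two ways: through correlated Brownian parts, and through simultaneous jumps, called co-jumps. A basic statistical task is to recover the Brownian covariance from discrete data. The obstacle is that many small co-jumps look almost like Brownian correlation.

We observe a $d$-dimensional process $X$, with $X_0=0$, at the times $\Delta,2\Delta,\dots,n\Delta=T$, where $0<\Delta\le1$. If $X$ is a Lévy process with finite mean and triplet $\theta=(b,C,F)$, then $\mathbb E_\theta e^{i\langle u,X_t\rangle}=e^{t\Psi_\theta(u)}$, where

$$
\Psi_\theta(u)=i\langle u,b\rangle-\tfrac12\langle Cu,u\rangle+\int\big(e^{i\langle u,x\rangle}-1-i\langle u,x\rangle\big)F(dx).\tag{1.1}
$$

For $d=1$ and $\Delta=1/n$, Jacod and Reiß (2014) showed that the minimax rate for $C$ under jump activity $r$ is

$$
n^{-1/2}\vee(n\log n)^{(r-2)/2}.\tag{1.2}
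$$

Papagiannouli (2020a) obtained the same rate for $C^{12}$ when $r$ measures only the co-jumps, through $\int(1\wedge|x_1x_2|^{r/2})F(dx)$. Papagiannouli (2020b) then proposed a Lepskiĭ-type rule which aims at nearly this rate when $r$ is unknown. At fixed $\Delta$ the minimax rates are logarithmic; see Belomestny and Trabs (2018). Confidence statements have been derived from limit theorems, which need moderate activity (Mancini, 2017), stable-like jumps (Jacod and Todorov, 2014) or undersmoothing (Söhl, 2014). Reiß (2013) gives tests for the volatility based on a bias bound over a class.

A minimax rate describes the worst process in a class, and an adaptive estimator does not report its own error. One would rather know how accurately the data determine the covariance of the process at hand. Call an interval *honest* if it has level $1-\alpha$ over the whole class. Let $\ell_{n,\Delta}(\theta)$ be the smallest expected length under $\theta$ of an honest interval, which may be designed with knowledge of $\theta$. This benchmark goes back to Pratt (1961). In many nonparametric problems honest intervals cannot adapt at all (Low, 1997; see Cai and Low, 2004, for the general theory). For monotone and convex regression functions, Cai, Low and Xia (2013) attained the benchmark at every function. We know of no such result for jump processes.

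The main contribution of this paper is one interval $\widehat I$, honest for every sample size, such that

$$
\mathbb E_\theta\big|\widehat I_{Kn,\Delta/K}\big|\le K'\,\ell_{n,\Delta}(\theta)\tag{1.3}
$$

for all $n$, all $\Delta$ and every non-degenerate $\theta$ inside the class (Theorem 5.1). The class may be defined by any family of integral bounds on $F$, and the constants $K,K'$ do not depend on this family. No regularity of $F$ is assumed. The key step shows that two triplets with close characteristic exponents can be replaced by two that no test can separate, while a fixed fraction of the difference between their covariances is kept.

The theorem also makes $\ell_{n,\Delta}(\theta)$ computable. Take the co-jump class with $r=3/2$ and $\Delta=1/n$, for which (1.2) is $(n\log n)^{-1/4}$. We exhibit two processes with completely dependent stable jumps and the same co-jump index, whose optimal lengths are $n^{-0.3}$ and $(n\log^3n)^{-0.256}$. At fixed $\Delta$, the optimal length decays polynomially whenever the co-jumps take finitely many values.

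The paper is organized as follows. Section 2 estimates the characteristic exponent. Section 3 introduces the model and the interval. Section 4 constructs the local alternatives, and Section 5 proves (1.3). Section 6 discusses the results, and Section 7 computes the optimal length in examples. The proof for Section 2 is given in Section 8, and two auxiliary inequalities are in the Appendix.

## 2. Estimating the characteristic exponent

In this section the triplet may be random and vary in time. We write

$$
J_0(\theta)=|b|+\operatorname{tr}C+\int(|x|\wedge|x|^2)F(dx).
$$

A bound on $J_0$ does not restrict the Blumenthal–Getoor index.

**Assumption 1.** $X$ is an Itô semimartingale with predictable spot triplet $\theta_t$, in the parametrization (1.1). For given $M>0$ and $L\ge0$ we have $J_0(\theta_t)\le M$ and

$$
\mathbb E|\Psi_{\theta_t}(u)-\Psi_{\theta_s}(u)|^2\le L^2(1+|u|^2)^2\,|t-s|/T,\qquad s,t\in[0,T],\ u\in\mathbb R^d .
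$$

Every Lévy process with $J_0(\theta)\le M$ satisfies Assumption 1. For $T=1$, the last condition holds if the drift, the spot covariance and a factor multiplying a fixed Lévy measure are $\frac12$-Hölder continuous in $L^2$. Leverage and volatility jumps are thus allowed.

Let $\bar\theta=T^{-1}\int_0^T\theta_t\,dt$. We rescale the increments and the exponent:

$$
Y_j=\Delta^{-1/2}(X_{j\Delta}-X_{(j-1)\Delta}),\qquad \psi^\Delta_\theta(v)=\Delta\Psi_\theta(v/\sqrt\Delta).
$$

Like Jacod and Todorov (2014), we take logarithms of local empirical characteristic functions. We also need their imaginary parts, so we follow the logarithm along a ray.

**Definition 2.1.** Split $\{1,\dots,n\}$ into $\lfloor\sqrt n\rfloor$ consecutive blocks $B$ whose sizes $k_B$ differ by at most one. Put $\widehat\phi_B(v)=k_B^{-1}\sum_{j\in B}e^{i\langle v,Y_j\rangle}$. For $v\in\mathbb R^d$ let $m=m(v)=\lfloor M|v|(2+|v|)\rfloor+1$ and $v_l=lv/m$. Set

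$$
\widehat\psi_B(v)=\sum_{l=1}^m\operatorname{Log}\frac{\widehat\phi_B(v_l)}{\widehat\phi_B(v_{l-1})},\qquad 
\widehat\psi(v)=\sum_B\frac{k_B}{n}\,\widehat\psi_B(v).
$$

Here $\operatorname{Log}$ is the principal branch. A term of the first sum which is undefined, or has modulus larger than $3$, is replaced by $0$.

We measure errors in the weighted norm

$$
\|f\|=\int_{\mathbb R^d}|f(v)|e^{-\Lambda|v|^2}dv,\qquad\Lambda=8M+1 .
$$

**Theorem 2.2.** *Let $\rho(v)=220\,m(v)^2e^{4m(v)}\big(1+L^2(1+|v|^2)^2\big)$ and $R=\|\rho\|$. Then $R<\infty$. Under Assumption 1, for all $n\ge1$ and $\Delta\le1$,*

$$
\mathbb E\|\widehat\psi-\psi^\Delta_{\bar\theta}\|\le R\,n^{-1/2}.
$$

The proof is postponed to Section 8.

## 3. Adaptive confidence intervals

### 3.1. Statistical model

**Definition 3.1.** Let $\mathcal G$ be any non-empty family of Borel functions $g:\mathbb R^d\to[0,\infty]$. Put

$$
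J(\theta)=J_0(\theta)+\sup_{g\in\mathcal G}\int g\,dF,\qquad \Theta=\{\theta:J(\theta)\le M\}.
$$

For $\eta\in(0,1)$, the non-degenerate triplets inside the class are

$$
\Theta_\eta=\{\theta:J(\theta)\le(1-\eta)M,\ C\succeq\eta\,\mathrm{Id}\}.
$$

The set $\Theta$ is convex. The choice $g=1\wedge|x|^r$ gives the activity bound of Jacod and Reiß (2014), and $g=1\wedge|x_1x_2|^{r/2}$ gives the co-jump bound of Papagiannouli (2020a,b). Tail bounds and restrictions on the support of $F$ are covered too. Some bound on the individual jumps, such as the one in $J_0$, is needed for uniform rates, because tiny jumps along the axes can imitate Brownian noise of any variance.

The target is $\tau(\theta)=\operatorname{tr}(AC)$ for a symmetric matrix $A\ne0$. Examples are $C^{12}$, $C^{11}$ and the variance of a portfolio. Fix $\alpha\in(0,1)$.

**Definition 3.2.** An interval $I$ computed from $X_\Delta,\dots,X_{n\Delta}$ is *honest* if $\mathbb P_{\theta'}(\tau(\theta')\in I)\ge1-\alpha$ for every Lévy process with triplet $\theta'\in\Theta$. The *optimal length at $\theta$* is

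$$
\ell_{n,\Delta}(\theta)=\inf\{\mathbb E_\theta|I|: I\text{ honest}\}.
$$

### 3.2. The spectral interval and a stopping rule

Let $\varepsilon_n=R/(\alpha\sqrt n)$. For a function $f$ with $\|f\|<\infty$, put

$$
W_{n,\Delta}(f)=\{\tau(\theta'):\theta'\in\Theta,\ \|\psi^\Delta_{\theta'}-f\|<\varepsilon_n\}.
$$

Both $\tau$ and $\psi^\Delta$ are linear in the triplet, so this set is an interval, possibly empty. Its endpoints are semicontinuous in $f$ and hence measurable.

**Definition 3.3.** The *spectral interval* $\widehat I_{n,\Delta}$ is the closure of $W_{n,\Delta}(\widehat\psi)$. The *local modulus* at $\theta\in\Theta$ is the length $\omega_{n,\Delta}(\theta)=|W_{n,\Delta}(\psi_\theta^\Delta)|$.

Projecting a confidence set in this way is a classical device; see Donoho (1988) and, for mixtures, Ignatiadis and Wager (2022). Neumann and Reiß (2009) fitted a triplet in a weighted spectral norm. The use of moduli follows Donoho and Liu (1991).

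**Proposition 3.4.** *Grant Assumption 1 and suppose that $\bar\theta\in\Theta$. Let $Z=\|\widehat\psi-\psi^\Delta_{\bar\theta}\|/\varepsilon_n$. Then $\mathbb EZ\le\alpha$ and*

$$
|\widehat I_{n,\Delta}|\le(1+Z)\,\omega_{n,\Delta}(\bar\theta).
$$

*On the event $\{Z<1\}$, which has probability at least $1-\alpha$, we have $\tau(\bar\theta)\in\widehat I_{n,\Delta}$.*

*Proof.* Theorem 2.2 and Markov's inequality give the statements on $Z$ and on the coverage. Let $\theta'\in\Theta$ satisfy $\|\psi^\Delta_{\theta'}-\widehat\psi\|<\varepsilon_n$. The convex combination $\theta''=(\theta'+Z\bar\theta)/(1+Z)$ lies in $\Theta$, and $\|\psi^\Delta_{\theta''}-\psi^\Delta_{\bar\theta}\|<\varepsilon_n$. So shrinking $W_{n,\Delta}(\widehat\psi)$ towards $\tau(\bar\theta)$ by the factor $1+Z$ gives a subset of $W_{n,\Delta}(\psi^\Delta_{\bar\theta})$. ∎

For point estimation the class need not be known. Let $\Theta^1\subset\dots\subset\Theta^N$ be classes as in Definition 3.1 with the same $M$, and let $\widehat I^j$ and $\omega^j$ be their intervals and moduli. In the spirit of Lepskiĭ (1990), stop at the first $j$ for which $\widehat I^j$ is not empty, and let $\widehat\tau$ be its midpoint. If there is no such $j$, put $\widehat\tau=0$.

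**Corollary 3.5.** *Grant Assumption 1 and suppose that $\bar\theta\in\Theta^N$. With probability at least $1-\alpha$,*

$$
|\widehat\tau-\tau(\bar\theta)|\le2\min\{\omega^j(\bar\theta):\bar\theta\in\Theta^j\}.
$$

*Proof.* The intervals increase with $j$. If $Z<1$ and $\bar\theta\in\Theta^j$, then $\widehat I^j$ contains both $\tau(\bar\theta)$ and $\widehat\tau$, and its length is at most $2\omega^j(\bar\theta)$. ∎

## 4. Analysis of the local alternatives

The norm $\|\cdot\|$ is much weaker than the statistical distance. For $\Delta=1/n$, two triplets within distance $\varepsilon_n$ may differ by a multiple of $\sqrt n$ in the intensity of jumps of size one, and such a difference is obvious in the data. So it is not clear that $\omega$ bounds anything from below. We show that the visible part of the difference can always be removed without touching the covariances.

For an entire function $D(z)=\sum_\beta a_\beta z^\beta$ on $\mathbb C^d$ and $\sigma>0$, we use the norm of Bargmann (1961):

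$$
[D]_\sigma^2=\sum_\beta|a_\beta|^2\beta!\,\sigma^{-|\beta|}=\Big(\frac\sigma\pi\Big)^d\int_{\mathbb C^d}|D(z)|^2e^{-\sigma|z|^2}dz.\tag{4.1}
$$

The second equality follows by integrating in polar coordinates. Let $\mathbb P_\theta^{n,\Delta}$ be the law of the sample, and let $\mathrm{TV}$ denote the total variation distance. The first lemma uses a Hermite expansion, as is customary for Gaussian mixtures (e.g. Cai and Low, 2011).

**Lemma 4.1.** *Let $\theta_0,\theta_1$ be triplets whose covariances are $\succeq\sigma\,\mathrm{Id}$. Suppose that $D=\psi^\Delta_{\theta_1}-\psi^\Delta_{\theta_0}$ extends to an entire function. Then*

$$
\mathrm{TV}\big(\mathbb P^{n,\Delta}_{\theta_0},\mathbb P^{n,\Delta}_{\theta_1}\big)\le\tfrac12\sqrt n\,[D]_\sigma .
$$

*Proof.* We may assume $[D]_\sigma<\infty$. Let $\varphi$ be the $N(0,\sigma\,\mathrm{Id})$ density. The Hermite polynomials $\partial^\beta\varphi/\varphi$ are orthogonal in $L^2(\varphi)$, with squared norms $\beta!\,\sigma^{-|\beta|}$. Hence the series $\zeta=\sum_\beta a_\beta(i\partial)^\beta\varphi$ converges in $L^2(1/\varphi)$, and therefore in $L^1$. It satisfies

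$$
\int\frac{|\zeta|^2}{\varphi}=[D]_\sigma^2,\qquad\int e^{i\langle v,y\rangle}\zeta(y)\,dy=D(v)e^{-\sigma|v|^2/2}.
$$

For $t\in[0,1]$, let $p_t$ be the density of $Y_1$ under the triplet $(1-t)\theta_0+t\theta_1$. Then $p_t=\varphi*Q_t$ for a probability measure $Q_t$, and the Fourier transform of $p_t$ is $\exp(\psi^\Delta_{\theta_0}+tD)$. This transform is bounded by $e^{-\sigma|v|^2/2}$, and $D$ grows at most quadratically on $\mathbb R^d$. By Fourier inversion, $p_t(y)$ is continuously differentiable in $t$, with $\dot p_t=\zeta*Q_t$.

In particular $\int\dot p_t=D(0)=0$. The Cauchy–Schwarz inequality gives $\dot p_t^2\le\big((|\zeta|^2/\varphi)*Q_t\big)\,p_t$, so that $\int\dot p_t^2/p_t\le[D]_\sigma^2$. The score of $n$ independent observations therefore has second moment at most $n[D]_\sigma^2$. It follows that $\int|\partial_tp_t^{\otimes n}|\le\sqrt n\,[D]_\sigma$, and we integrate over $t$. ∎

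The next lemma is the key step. Damping the difference of two Lévy measures by a Gaussian factor convolves the difference of the exponents with a Gaussian kernel. This turns a weak bound at real frequencies into a strong bound at complex frequencies.

**Lemma 4.2.** *Let $\theta=(b,C,F)$ and $\theta'=(b',C',F')$ be triplets with finite $J_0$, and let $\delta>0$. Put*

$$
\chi(x)=e^{-|x|^2/(8\Lambda\delta)},\qquad\theta^*=\big(b,\ C',\ (1-\chi)F+\chi F'\big).
$$

*Then $D=\psi^\delta_{\theta^*}-\psi^\delta_\theta$ extends to an entire function. With $c_0=8\Lambda(4\Lambda/\pi)^{d/2}$,*

$$
[D]_\sigma\le\frac{c_0}{\sigma}\,\|\psi^\delta_{\theta'}-\psi^\delta_\theta\|\qquad\text{for all }\sigma\ge8\Lambda .
$$

*Proof.* Let $f=\psi^\delta_{\theta'}-\psi^\delta_\theta$. Let $\varphi_0(w)=(2\Lambda/\pi)^{d/2}e^{-2\Lambda|w|^2}$ and $H=f*\varphi_0$.

*Step 1: $D$ is $H$ without its affine part.* Write $y=x/\sqrt\delta$. The characteristic function of $\varphi_0$ at $y$ is $\chi(x)$. Convolution with $\varphi_0$ in the variable $v$ therefore maps $e^{i\langle v,y\rangle}-1-i\langle v,y\rangle$ to

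$$
\chi(x)\big(e^{i\langle v,y\rangle}-1-i\langle v,y\rangle\big)+(\chi(x)-1)\big(1+i\langle v,y\rangle\big).
$$

The second term is affine in $v$. For fixed $v$ it is $O(|x|\wedge|x|^2)$, so it is integrable under $F$ and $F'$. The convolution leaves the drift term unchanged and adds a constant to the Gaussian term. By Fubini's theorem, $H$ differs by an affine function from

$$
-\tfrac12\langle(C'-C)v,v\rangle+\delta\int\big(e^{i\langle v,y\rangle}-1-i\langle v,y\rangle\big)\chi(x)\,(F'-F)(dx)=D(v).
$$

Since $D(0)=0$ and $\nabla D(0)=0$, we obtain $D$ from $H$ by deleting the Taylor terms of degree $0$ and $1$.

*Step 2: growth of $H$.* For $z\in\mathbb C^d$ and $w\in\mathbb R^d$ we have $2|\operatorname{Re}z-w|^2\ge|w|^2-2|\operatorname{Re}z|^2$. Hence the analytic continuation of $\varphi_0$ satisfies

$$
|\varphi_0(z-w)|=(2\Lambda/\pi)^{d/2}e^{-2\Lambda|\operatorname{Re}z-w|^2+2\Lambda|\operatorname{Im}z|^2}\le(2\Lambda/\pi)^{d/2}e^{2\Lambda|z|^2}e^{-\Lambda|w|^2}.
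$$

So $H$ is entire and $|H(z)|\le(2\Lambda/\pi)^{d/2}\|f\|e^{2\Lambda|z|^2}$. The integral in (4.1) gives $[H]_{8\Lambda}\le(4\Lambda/\pi)^{d/2}\|f\|$.

By Step 1, $D$ consists of the terms of $H$ of degree at least $2$. For $\sigma\ge8\Lambda$, the series in (4.1) thus gives $[D]_\sigma\le(8\Lambda/\sigma)[H]_{8\Lambda}$. ∎

**Proposition 4.3.** *Let $K\ge16\Lambda/\eta$ be an integer, and put*

$$
t=\frac\eta2\Big(1\wedge\frac{\alpha(1-\alpha)}{c_0R}\Big).
$$

*Let $\theta\in\Theta_\eta$ and $\theta'\in\Theta$ satisfy $\|\psi^{\Delta/K}_{\theta'}-\psi^{\Delta/K}_\theta\|<\varepsilon_{Kn}$. Then there is $\tilde\theta\in\Theta$ with covariance $C+t(C'-C)$ such that*

$$
\mathrm{TV}\big(\mathbb P^{n,\Delta}_{\theta},\mathbb P^{n,\Delta}_{\tilde\theta}\big)\le\frac{1-\alpha}2 .
$$

*Proof.* Apply Lemma 4.2 with $\delta=\Delta/K$, and set

$$
\tilde\theta=(1-t)\theta+t\theta^*=\big(b,\ (1-t)C+tC',\ (1-t\chi)F+t\chi F'\big).
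$$

Its Lévy measure is non-negative and at most $F+tF'$. Hence $J(\tilde\theta)\le J(\theta)+tJ(\theta')\le M$. Its covariance is $\succeq(\eta/2)\,\mathrm{Id}$.

For any triplet, $\psi^\Delta(v)=K\psi^\delta(v/\sqrt K)$. So $\psi^\Delta_{\tilde\theta}-\psi^\Delta_\theta=tKD(\cdot/\sqrt K)$. Since $K\eta/2\ge8\Lambda$, Lemma 4.2 yields

$$
[\psi^\Delta_{\tilde\theta}-\psi^\Delta_\theta]_{\eta/2}=tK[D]_{K\eta/2}\le\frac{2tc_0}{\eta}\,\varepsilon_{Kn}\le\frac{1-\alpha}{\sqrt n}.
$$

Lemma 4.1 completes the proof. ∎

## 5. Optimality at every process

We can now prove the main result.

**Theorem 5.1.** *Let $K\ge16(8M+1)/\eta$ be an integer. There is $c>0$, depending only on $d,M,L,\alpha$ and $\eta$, with the following property. For all $\mathcal G$ and $A$, all $n\ge1$ and all $\Delta\le1$, the interval $\widehat I_{n,\Delta}$ is honest, and every $\theta\in\Theta_\eta$ satisfies*

$$
c\,\omega_{Kn,\Delta/K}(\theta)\ \le\ \ell_{n,\Delta}(\theta)\ \le\ \mathbb E_\theta|\widehat I_{n,\Delta}|\ \le\ 2\,\omega_{n,\Delta}(\theta).\tag{5.1}
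$$

*In particular,*

$$
\mathbb E_\theta|\widehat I_{Kn,\Delta/K}|\le\frac2c\,\ell_{n,\Delta}(\theta).\tag{5.2}
$$

*Proof.* Honesty and the last two inequalities in (5.1) follow from Proposition 3.4.

Let $I$ be any honest interval based on $n$ observations at step $\Delta$. With $t$ as in Proposition 4.3, consider

$$
U=(1-t)\tau(\theta)+t\,W_{Kn,\Delta/K}\big(\psi^{\Delta/K}_\theta\big).
$$

This is an interval of length $t\,\omega_{Kn,\Delta/K}(\theta)$. By Proposition 4.3, every $x\in U$ equals $\tau(\tilde\theta)$ for some $\tilde\theta\in\Theta$ whose sample law is within total variation $(1-\alpha)/2$ of $\mathbb P_\theta^{n,\Delta}$. Since $I$ is honest,

$$
\mathbb P_\theta(x\in I)\ge\mathbb P_{\tilde\theta}(\tau(\tilde\theta)\in I)-\frac{1-\alpha}2\ge\frac{1-\alpha}2 .
$$

Now $\mathbb E_\theta|I|=\int\mathbb P_\theta(x\in I)\,dx$, which gives the first inequality with $c=t(1-\alpha)/2$. To obtain (5.2), combine it with the last inequality at $(Kn,\Delta/K)$. ∎

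If $\omega_{n,\Delta}(\theta)$ and $\omega_{Kn,\Delta/K}(\theta)$ have the same order, (5.1) shows that $\widehat I$ is optimal without any additional data. This is the case in all examples of Section 7. For an arbitrary process, the same conclusion holds at most sample sizes. In the next statement $\Delta=1/n$, and we drop it from the notation.

**Corollary 5.2.** *For each $\epsilon>0$ there is $K_\epsilon$, depending only on $\epsilon,d,M,L,\alpha,\eta$, such that every $\theta\in\Theta_\eta$ satisfies*

$$
\mathbb E_\theta|\widehat I_{2^j}|\le K_\epsilon\,\ell_{2^j}(\theta)
$$

*for all $j$ outside a set of upper density at most $\epsilon$.*

*Proof.* Take $K=2^k$ in Theorem 5.1. Replacing $C$ by $C+c'n^{-1/2}A$, with $c'$ small, shows that $\omega_n(\theta)$ is at least a positive multiple of $n^{-1/2}$. By (5.1), so is $\ell_n(\theta)$. The sequence $a_j=\log\ell_{2^j}(\theta)$ is non-increasing, because the samples are nested. Therefore

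$$
\sum_{j<N}(a_j-a_{j+k})\le k(a_0-a_{N+k})\le\tfrac N2\log K+O(1).
$$

The terms are non-negative, so those exceeding $\epsilon^{-1}\log K$ have upper density at most $\epsilon$. For every other $j$, (5.2) gives $\mathbb E_\theta|\widehat I_{2^{j+k}}|\le(2/c)K^{1/\epsilon}\ell_{2^{j+k}}(\theta)$. ∎

## 6. Discussion

*Comments on the coverage.* The event $\{Z<1\}$ depends neither on $A$ nor on $\mathcal G$. The intervals for all linear functionals of $C$, and for all activity bounds which the process satisfies, therefore hold simultaneously. The competitors in Definition 3.2 only have to be honest for Lévy processes, whereas $\widehat I$ is valid for all semimartingales of Proposition 3.4. At a Lévy process, protection against stochastic volatility thus costs only constants.

*Comments on the scope.* Optimality is proved at Lévy processes in $\Theta_\eta$. For singular $C$, and for time-varying triplets, we prove only the coverage and the length bound. We do not know whether $K=1$ is possible for all processes and all $n$. The endpoints of $\widehat I$ solve convex programs, but the radius $\varepsilon_n$ is very conservative, and practical use would need a finer calibration.

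## 7. Examples

We now take $d=2$, $\tau(\theta)=C^{12}$ and the co-jump class. Thus

$$
q(x)=x_1x_2,\qquad\mathcal G=\{1\wedge|q|^{r/2}\},\qquad r\in[0,2),
$$

with the convention $0^0=0$. The co-jumps are the jumps with $q(x)\ne0$. Put

$$
\gamma=\frac{2-r}{4-r},\qquad V(h)=\int_{|x|\le h}q^2\,dF\quad(0<h\le1).
$$

The sign $\lesssim$ hides constants which do not depend on $n$ or $\Delta$.

We say that $F$ has *stable-like co-jumps of index $s$* if $V(h)\lesssim h^{4-s}$ and

$$
F(\cdot)\ge\int\Sigma(d\xi)\int_0^{x_0}\mathbf 1\{x\xi\in\cdot\}\,x^{-1-s}dx\tag{7.1}
$$

for some $x_0>0$ and some finite measure $\Sigma$ on the unit circle with $\Sigma(q\neq0)>0$.

**Theorem 7.1.** *Fix $\theta\in\Theta_\eta$. In each of the following cases, $\ell_{n,\Delta}(\theta)$ and $\mathbb E_\theta|\widehat I_{n,\Delta}|$ have the stated exact order as $n\to\infty$.*

| | Step | Co-jumps | Order |
|---|---|---|---|
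| (a) | $\Delta$ fixed | in the zero set of a real polynomial $P$ with $P(0)=1$ | $n^{-\gamma/2}$ |
| (b) | $\Delta=1/n$ | $V(h)\lesssim h^3$ | $n^{-1/2}\vee n^{-3\gamma/2}$ |
| (c) | $\Delta=1/n$ | stable-like, $1<s<r$, $\Sigma$ symmetric | $(n\log n)^{-\gamma(4-s)/2}$ |
| (d) | $\Delta=1/n$ | stable-like, $1<s<r$, all in $(0,\infty)^2$ | $(n\log^3n)^{-\gamma(4-s)/2}$ |

The jumps along the axes are unrestricted in all four cases, apart from the bound on $J$. Cases (a) and (b) both contain the processes with no co-jumps or with finitely many co-jump sizes.

For the example in the Introduction, consider completely dependent stable jumps with indices $\beta_1\le\beta_2$, as in Mancini (2017). Let $F$ be a small multiple of the image of $x^{-1-\beta_2}\mathbf 1_{(0,1]}(x)dx$ under $x\mapsto(x^{\beta_2/\beta_1},x)$. Its co-jump index is $2\beta_1\beta_2/(\beta_1+\beta_2)$, and $V(h)\lesssim h^{2+2\beta_2/\beta_1-\beta_2}$. The pairs $(1.2,1.8)$ and $(1.44,1.44)$ both have index $1.44$. For $r=3/2$, the first falls under (b), with order $n^{-0.3}$. The second falls under (d), with order $(n\log^3n)^{-0.256}$.

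### 7.1. Bounds for the modulus

The upper bound uses the fact that co-jumps always contribute positively to $\int q^2dF$ (compare Pierre, 1971). The data can therefore certify that there are few of them. Let

$$
p=\lceil1/(2\gamma)\rceil,\qquad a=1/(64p\Lambda),\qquad\chi(x)=e^{-|x|^2/(8\Lambda\Delta)}.
$$

**Lemma 7.2.** *Let $\kappa$ be entire on $\mathbb C^2$ and real on $\mathbb R^2$, with $\kappa(0)=1$ and $|\kappa(z)|\le\Gamma e^{a|z|^2}$. Put $\kappa_\Delta(x)=\kappa(x/\sqrt\Delta)$ and $S(F)=\int q^2(\kappa_\Delta^2+\kappa_\Delta^{2p})\chi\,dF$. Then, uniformly in $\kappa$ and $\theta\in\Theta$,*

$$
\omega_{n,\Delta}(\theta)\lesssim\Gamma^{2p}n^{-1/2}+\big(S(F)+\Gamma^{2p}\Delta n^{-1/2}\big)^\gamma .
$$

*Proof.* Let $f_1$ and $f_2$ be the products of $e^{-|y|^2/(8\Lambda)}$ with $q\kappa$ and with $q^2(\kappa^2+\kappa^{2p})$, respectively. By Lemma A.1,

$$
f_k(y)=\int e^{i\langle v,y\rangle}\check f_k(v)\,dv,\qquad|\check f_k(v)|\lesssim\Gamma^{2p}e^{-\Lambda|v|^2}.
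$$

Both functions vanish at $0$ together with their gradients. At $0$, the Hessian of $f_1$ is that of $q$, and the Hessian of $f_2$ is zero. Integrating (1.1) gives

$$
\int\psi_\theta^\Delta\check f_1\,dv=C^{12}+\int q\kappa_\Delta\chi\,dF,\qquad\int\psi_\theta^\Delta\check f_2\,dv=S(F)/\Delta .
$$

Let $\theta'\in\Theta$ satisfy $\|\psi^\Delta_{\theta'}-\psi^\Delta_\theta\|<\varepsilon_n$. The two identities imply

$$
S(F')-S(F)\lesssim\Gamma^{2p}\Delta n^{-1/2},\qquad|C'^{12}-C^{12}|\lesssim\Gamma^{2p}n^{-1/2}+\int|q\kappa_\Delta|\chi\,d(F+F').
$$

Since $(1-\gamma)r/2+2\gamma=1$, Hölder's inequality gives

$$
\int|q\kappa_\Delta|\chi\,dF'\le\Big(\int|q|^{r/2}\chi\,dF'\Big)^{1-\gamma}\Big(\int q^2|\kappa_\Delta|^{1/\gamma}\chi\,dF'\Big)^\gamma\lesssim S(F')^\gamma .
$$

In the last step we used $|q|^{r/2}\chi\lesssim1\wedge|q|^{r/2}$ and $2\le1/\gamma\le2p$. The same bound holds for $F$, and the claim follows. ∎

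For the lower bounds we exchange Brownian variance for small jumps, as in Jacod and Reiß (2014).

**Lemma 7.3.** *Every $\theta\in\Theta_\eta$ satisfies $\omega_{n,\Delta}(\theta)\gtrsim n^{-1/2}\vee(\Delta n^{-1/2})^\gamma$.*

*Proof.* The first term comes from changing $C^{12}$ by a small multiple of $n^{-1/2}$. For the second, let $\xi=(1,1)^\top$ and $h^{4-r}=\Delta n^{-1/2}$, and put

$$
\theta'=\big(b,\ C-th^{2-r}\xi\xi^\top,\ F+\tfrac t2h^{-r}(\delta_{h\xi}+\delta_{-h\xi})\big).
$$

Then $J(\theta')\le J(\theta)+3t$. From $|\cos z-1+z^2/2|\le z^4/24$ we get $|\psi^\Delta_{\theta'}(v)-\psi^\Delta_\theta(v)|\le t|v|^4n^{-1/2}$. For a small constant $t$, the triplet $\theta'$ therefore lies in $\Theta$ and is within distance $\varepsilon_n$ of $\theta$. Hence $\omega_{n,\Delta}(\theta)\ge th^{2-r}$. ∎

### 7.2. Proof of Theorem 7.1

By (5.1), it suffices to find the order of the modulus. Put $\nu=1$ in case (c) and $\nu=3$ in case (d).

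*Upper bounds.* In case (a), take $\kappa(z)=P(\sqrt\Delta z)$ in Lemma 7.2. Then $S(F)=0$, and the bound follows.

For the other cases let $G(w)=\sin^2(\sqrt w)/w$. This function is entire, $|G(w)|\le e^{2\sqrt{|w|}}$, and $0\le G(w)\le1\wedge w^{-1}$ for $w\ge0$. For $N\ge1$ take

$$
\kappa(z)=G\big(N(z_1^2+z_2^2)\big)\ \text{ in (b), (c)},\qquad\kappa(z)=G\big(N^{3/2}(z_1+z_2)\big)^2\ \text{ in (d)}.
$$

By Young's inequality, both choices satisfy the growth condition of Lemma 7.2 with $\log\Gamma\lesssim N$.

Let $h=(\Delta/N^\nu)^{1/2}$, where in case (b) we take $N=1$ and $s=1$. At the co-jumps of $F$ we have $0\le\kappa_\Delta(x)\le1\wedge(h/|x|)^2$. Splitting into dyadic annuli,

$$
S(F)\lesssim V(h)+\sum_{j\ge0:\,2^jh<1}16^{-j}\,V(1\wedge2^{j+1}h)+h^4F(|x|>1)\lesssim h^{4-s}.
$$

Lemma 7.2 now proves the upper bound in (b).

In (c) and (d), fix $\epsilon>0$ and let $N$ be so small a multiple of $\log n$ that $\Gamma^{2p}\le n^\epsilon$. Then

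$$
\omega_{n,1/n}(\theta)\lesssim n^{\epsilon-1/2}+\big((n\log^\nu n)^{-(4-s)/2}+n^{\epsilon-3/2}\big)^\gamma .
$$

Since $4-s<3$ and $\gamma<1/3$, the terms containing $\epsilon$ are negligible when $\epsilon$ is small.

*Lower bounds.* Lemma 7.3 settles (a) and (b). For (c) and (d) we match moments by duality, a method used by Lepski, Nemirovski and Spokoiny (1999). Restrict $\Sigma$ to one of the symmetric sets $\{q>0\}$ and $\{q<0\}$, so that $\int q\,d\Sigma\ne0$. Let

$$
N=\lceil2\log n\rceil,\qquad x_n=e^{-1}\sqrt{\Delta N},\qquad h_0=x_nN^{-(\nu+1)/2},\qquad h^{4-r}=h_0^{4-s}.
$$

Then $h_0\asymp(n\log^\nu n)^{-1/2}$, and $h\le h_0\le x_n\le x_0$ for large $n$.

We claim that there is a function $w$, bounded uniformly in $n$, such that the signed measure

$$
\mu(dx)=\tfrac12h^{-r}(\delta_h+\delta_{-h})(dx)-w(x)|x|^{-1-s}dx
$$

satisfies

$$
\int x^j\mu(dx)=0,\qquad3\le j\le N+3.\tag{7.2}
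$$

In case (c), $w$ is even and supported in $[-x_n,x_n]$. In case (d), it is supported in $[0,x_n]$.

To prove the claim, let $Q$ be a real polynomial of degree at most $N$. In case (c), Lemma A.2 on $[0,x_n^2]$ with $\beta=(4-s)/2$ gives

$$
h^{4-r}|Q(h^2)|\lesssim\int_0^{x_n}|Q(x^2)|\,x^{3-s}dx .
$$

In case (d), both parts of Lemma A.2 on $[0,x_n]$, with $\beta=3-s$, give

$$
\tfrac12h^{3-r}|Q(h)-Q(-h)|\lesssim h_0^{3-s}\sup_{[0,x_n]}|Q|\lesssim\int_0^{x_n}|Q(x)|\,x^{2-s}dx .
$$

In each case, the left-hand side is the modulus of a linear functional of $Q$, and the right-hand side is an $L^1$ norm. By the Hahn–Banach theorem, the functional is given by integration against a uniformly bounded function. In case (d), this function is $w$. In case (c), $w$ is half of its even extension, and the odd moments vanish by symmetry. This proves (7.2).

Put $m_2=\int x^2\mu(dx)$. For a small constant $t>0$, define $\theta'$ by

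$$
b'=b,\qquad C'=C-tm_2\int\xi\xi^\top\Sigma(d\xi),\qquad F'=F+t\int\Sigma(d\xi)\int\mu(dx)\,\delta_{x\xi}.
$$

We have $m_2=h^{2-r}+O(x_n^{2-s})$ and $h^{2-r}=h_0^{\gamma(4-s)}$. The condition $s<r$ means that $\gamma(4-s)<2-s$. Hence $m_2\sim h_0^{\gamma(4-s)}\to0$, and $\int x^2|\mu|(dx)$ is bounded.

By (7.1), the part of $F'-F$ which comes from $w$ is dominated by a constant times $tF$. The atoms of $\mu$ are positive and add $O(t)$ to $J$. So $F'\ge0$ and $\theta'\in\Theta$ for small $t$ and large $n$.

Write $z=x\langle v,\xi\rangle/\sqrt\Delta$. Then

$$
\psi^\Delta_{\theta'}(v)-\psi^\Delta_\theta(v)=t\Delta\int\Sigma(d\xi)\int\big(e^{iz}-1-iz+\tfrac12z^2\big)\mu(dx).
$$

By (7.2), we may replace the integrand by a Taylor remainder of modulus at most $|z|^{N+2}/(N+2)!$. Therefore

$$
|\psi^\Delta_{\theta'}(v)-\psi^\Delta_\theta(v)|\lesssim|v|^2e^{-N}\frac{(\sqrt N|v|)^N}{N!}\le|v|^2e^{-N+\sqrt N|v|}\le n^{-1}|v|^2e^{|v|^2/2}.
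$$

As $\Lambda\ge1$, the distance between $\theta'$ and $\theta$ is $O(1/n)$, which is below $\varepsilon_n$ for large $n$. Hence

$$
\omega_{n,1/n}(\theta)\ge t\,m_2\Big|\int q\,d\Sigma\Big|\gtrsim(n\log^\nu n)^{-\gamma(4-s)/2}.\qquad∎
$$

**Remark 7.4.** Every $\theta\in\Theta$ satisfies $V(h)\le Mh^{4-r}$. The upper bound of case (b) if $r\le1$, or that of case (c) with $s=r$ if $r>1$, shows that $\sup_\Theta\omega_{n,1/n}$ is at most of the order (1.2). The constants are locally uniform in $r\in(1,2)$. Apply Corollary 3.5 to the classes with indices $j/\lceil\log n\rceil<2$. The resulting estimator attains (1.2) with probability at least $1-\alpha$ for every $r$. It does so without logarithmic loss and under Assumption 1.

## 8. Proofs for Section 2

**Proof of Theorem 2.2.** We have $m(v)\le1+M+2M|v|^2$, so $R<\infty$. By Tonelli's theorem, it suffices to show that

$$
\mathbb E|\widehat\psi(v)-\psi^\Delta_{\bar\theta}(v)|\le\rho(v)n^{-1/2}
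$$

for each fixed $v$. Write $\psi_t=\psi^\Delta_{\theta_t}$ and $\lambda=L(1+|v|^2)$. There are at most $\sqrt n$ blocks, and $k_B\le3\sqrt n$.

Differentiating (1.1) gives $|\nabla\psi_t(w)|\le M(2+|w|)$. By the choice of $m$,

$$
|\psi_t(v_l)-\psi_t(v_{l-1})|\le1,\qquad|\psi_t(v_l)|\le m,\qquad\operatorname{Re}\psi_t(v_l)\le0.\tag{8.1}
$$

Let $t_B=(\min B-1)\Delta$ be the starting time of the block $B$. Define $\xi_B$ by $\widehat\phi_B=e^{\psi_{t_B}}(1+\xi_B)$.

*Step 1: linearization.* Let $\Xi=\max_l|\xi_B(v_l)|$, and suppose first that $\Xi\le1/2$. The number

$$
\psi_{t_B}(v_l)-\psi_{t_B}(v_{l-1})+\operatorname{Log}(1+\xi_B(v_l))-\operatorname{Log}(1+\xi_B(v_{l-1}))
$$

is a logarithm of $\widehat\phi_B(v_l)/\widehat\phi_B(v_{l-1})$. Its modulus is at most $1+2\log2<3$, so it is the $l$-th term of $\widehat\psi_B(v)$. The sum telescopes to $\psi_{t_B}(v)+\operatorname{Log}(1+\xi_B(v))$, which is within $\Xi^2$ of $\psi_{t_B}(v)+\xi_B(v)$.

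If $\Xi>1/2$, then $\widehat\psi_B(v)$ is within $4m+\Xi\le18m\Xi^2$ of the same number. In both cases,

$$
|\widehat\psi_B(v)-\psi_{t_B}(v)-\xi_B(v)|\le18m\sum_{l=1}^m|\xi_B(v_l)|^2.\tag{8.2}
$$

*Step 2: the quadratic term.* Fix $w\in\{v_1,\dots,v_m\}$ and omit it from the notation. For $j\in B$ put

$$
A_j=\frac1\Delta\int_{(j-1)\Delta}^{j\Delta}\psi_t\,dt,\qquad P_j=\psi_{(j-1)\Delta}-\psi_{t_B},\qquad Q_j=A_j-\psi_{(j-1)\Delta}.
$$

Assumption 1 and $\Delta\le1$ give $\mathbb E|P_j|^2\le\lambda^2k_B/n$ and $\mathbb E|Q_j|^2\le\lambda^2/n$.

By Itô's formula, $\exp\big(i\langle u,X_t\rangle-\int_0^t\Psi_{\theta_s}(u)ds\big)$ is a local martingale. It is bounded on $[0,T]$, so it is a martingale. Hence $\mathcal E_j=e^{i\langle w,Y_j\rangle-A_j}$ has conditional mean $1$ given $\mathcal F_{(j-1)\Delta}$. By (8.1), $|\mathcal E_j|\le e^m$, and the real parts of $P_j$ and $P_j+Q_j$ are at most $m$. We decompose

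$$
\xi_B=\frac1{k_B}\sum_{j\in B}\big(N_j+N_j'+e^{P_j}-1\big),\qquad N_j=(\mathcal E_j-1)e^{P_j},\quad N_j'=\mathcal E_j\big(e^{P_j+Q_j}-e^{P_j}\big).
$$

The $N_j$ are martingale differences with $\mathbb E|N_j|^2\le e^{4m}$. Moreover, $|N_j'|\le e^{2m}|Q_j|$ and $|e^{P_j}-1|\le e^m|P_j|$. Thus

$$
\sum_B\frac{k_B}n\,\mathbb E|\xi_B|^2\le3e^{4m}\sum_B\frac{k_B}n\Big(\frac1{k_B}+\frac{\lambda^2}n+\frac{\lambda^2k_B}n\Big)\le\frac{12e^{4m}(1+\lambda^2)}{\sqrt n}.\tag{8.3}
$$

*Step 3: the linear term.* Take $w=v$. We have $\psi^\Delta_{\bar\theta}=n^{-1}\sum_jA_j$ and $A_j=\psi_{t_B}+P_j+Q_j$. Therefore

$$
\sum_B\frac{k_B}n(\psi_{t_B}+\xi_B)-\psi^\Delta_{\bar\theta}=\frac1n\sum_{j=1}^n\big(N_j+N_j'-Q_j+e^{P_j}-1-P_j\big).
$$

Since $|e^{P_j}-1-P_j|\le e^m|P_j|^2/2$, the expected modulus of the right-hand side is at most

$$
\big(e^{2m}+(e^{2m}+1)\lambda+\tfrac32e^m\lambda^2\big)n^{-1/2}\le3e^{2m}(1+\lambda^2)n^{-1/2}.
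$$

By (8.2) and (8.3), the linearization adds at most $216\,m^2e^{4m}(1+\lambda^2)n^{-1/2}$. The sum of the two bounds is at most $\rho(v)n^{-1/2}$. ∎

## Appendix A. Auxiliary inequalities

Both lemmas are standard. We include the short proofs.

**Lemma A.1.** *Let $P$ be entire on $\mathbb C^d$ with $|P(z)|\le\Gamma e^{|z|^2/(16\Lambda)}$, and let $f(y)=P(y)e^{-|y|^2/(8\Lambda)}$. Then $\check f(v)=(2\pi)^{-d}\int e^{-i\langle v,y\rangle}f(y)dy$ satisfies $|\check f(v)|\lesssim\Gamma e^{-\Lambda|v|^2}$.*

*Proof.* The analytic continuation of $f$ satisfies $|f(y+iy')|\le\Gamma e^{(3|y'|^2-|y|^2)/(16\Lambda)}$. Shift the contour to $y'=-4\Lambda v$. The modulus of the integrand is then at most $\Gamma e^{-\Lambda|v|^2}e^{-|y|^2/(16\Lambda)}$. ∎

**Lemma A.2.** *Let $Q$ be a real polynomial of degree at most $N$, where $N\ge1$. Let $H>0$, $\beta\ge1$ and $Q^*=\sup_{[0,H]}|Q|$. Then*

$$
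Q^*\le2\beta\Big(\frac{4N^2}H\Big)^\beta\int_0^H|Q(x)|x^{\beta-1}dx,\qquad\sup_{|x|\le H/N^2}|Q'(x)|\le\frac{2e^2N^2}H\,Q^* .
$$

*Proof.* Markov's inequality for polynomials states that $\sup_{[0,H]}|Q'|\le2N^2Q^*/H$. So $|Q|\ge Q^*/2$ on a subinterval of $[0,H]$ of length $H/(4N^2)$. Since $x^{\beta-1}$ is non-decreasing, its integral over this subinterval is at least $(H/4N^2)^\beta/\beta$. This gives the first bound.

Iterating Markov's inequality gives $|Q^{(k)}(0)|\le(2N^2/H)^kQ^*$. The second bound follows from the Taylor expansion of $Q'$ at $0$. ∎
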